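# The GSB Divergence in Continuous Models: Error Bounds, Second Order Expansions and a Sharp Threshold under the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum divergence estimators can resist outliers at little cost in efficiency, and inference based on them rests on a normal approximation. For the generalized S-Bregman (GSB) divergence, with data and model smoothed by the same kernel at a fixed bandwidth, the available limit theorem gives no error bound and assumes a bounded density ratio. We study the error for the consistent root of the estimating equation, for any positive value of the exponent $A$ of the divergence and without the ratio condition. Under local smoothness and moment conditions we bound the error over all convex sets. Under further smoothness, moment, non-lattice and tail conditions we expand the distribution of a linear combination of the estimates. The expansion contains an Edgeworth term and, when $A>2$, another term caused by a single extreme observation. For the correctly specified normal model with a Gaussian kernel, and tuning parameters with $\alpha\ge0$ and either $\beta=0$ or $A\ge1/2$, we find an explicit threshold $A_c>2$. The error is $O(n^{-1/2})$ for $A<A_c$, and is $n^{-\gamma+o(1)}$ with an explicit $\gamma\in(0,1/2)$ for $A>A_c$.

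**Keywords:** GSB divergence, Basu–Lindsay approach, Berry–Esseen bound, Edgeworth expansion, Normal model

## 1 Introduction

A robust estimator is usually accompanied by a normal approximation, on which tests and confidence regions are built. For density-based minimum distance estimators in continuous models this theory began with Beran (1977). Basu and Lindsay (1994) smoothed the model as well as the data, which allows the bandwidth to stay fixed. Ghosh and Basu (2017) carried their approach over to the S-divergence.

More recently, Basak and Basu (2022) introduced the larger GSB family. Theorem 1 of Basak and Basu (2024) states that its smoothed estimating equation has a consistent and asymptotically normal sequence of roots, called the minimum GSB* divergence estimator. Related first order results are given by Kuchibhotla and Basu (2017) for disparities and by Roy et al. (2026) for generalized alpha-beta divergences.

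These limit theorems do not say how accurate the approximation is. Moreover, Ghosh and Basu (2017) and Basak and Basu (2024) assume that $(g^*/f_\theta^*)^{A-1}$ is uniformly bounded for $\theta$ near the target, where $g^*$ and $f_\theta^*$ are the smoothed true and model densities. For $A\neq1$ this fails even in the normal location model with a Gaussian kernel, because the logarithm of the ratio is linear in $x$.

We drop the ratio condition and prove the following, for a fixed bandwidth and $A>0$.

1. Under local smoothness and a second moment condition, the error over convex sets is bounded by two expectations involving one observation (Theorem 1). The model need not be correct.
2. Under further smoothness, moment, non-lattice and tail conditions, a linear combination of the estimates has a second order expansion, with an additional term when $A>2$ (Theorem 2).
3. At the normal model with a Gaussian kernel, for $\alpha\ge0$ and either $\beta=0$ or $A\ge1/2$, the estimator is always asymptotically normal. We determine exactly when the variance estimator has error $O(n^{-1/2})$, and find its leading error term in all other cases (Theorem 3). For $\alpha>0$, $A<1+\alpha$ and either $\beta=0$ or $A>1/2$, the rate $n^{-1/2}$ holds uniformly over a gross error neighbourhood (Theorem 4).

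For $A=1$ the estimator is an M-estimator, for which expansions are classical (Bhattacharya and Ghosh, 1978). For $A\ne1$ we know of no earlier error bound or distributional expansion. General bounds for nonlinear statistics are due to Chen and Shao (2007), Pinelis and Molzon (2016) and Shao and Zhang (2022). Combined with our Lemma 1, they offer another route to the order $n^{-1/2}$ when enough moments exist, but they do not identify the leading error.

We use the U-statistic expansion of Jing and Wang (2003), which refines work of Bickel et al. (1986). Conditioning on part of the sample is a familiar device in that literature. Our additional term resembles the leading term of Hall (1982) for independent sums, and it reflects the "one big jump" principle for heavy tails. Here it comes from the nonlinear part of the estimator, and it occurs even for normal data.

Sections 2 and 3 describe the divergence and the estimator. Section 4 gives the error bound and Section 5 the expansion. Section 6 treats the normal model, and Section 7 concludes.

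## 2 The Generalized S-Bregman Divergence

For $\alpha\ge-1$ and $\lambda,\beta\in\mathbb R$, put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. We assume $A>0$ throughout. The GSB divergence is
$$D^*(g,f)=\int\Big\{e^{\beta f^A}(\beta f^A-\beta g^A-1)+e^{\beta g^A}+\frac{g^{A+B}-f^{A+B}}{B}-\frac{A+B}{AB}(g^A-f^A)f^B\Big\}dx,$$
understood as a limit when $B=0$. The choice $\beta=0$ gives the S-divergences. The choice $\alpha=\beta=0$ gives the power divergences, including the Hellinger distance ($A=1/2$) and Pearson's chi-square ($A=2$).

## 3 The Estimation Scheme under Continuous Models

Let $X,X_1,\dots,X_n$ be independent with distribution $G$, and let $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be the model. Given a kernel $W(x,y)\ge0$ with fixed bandwidth $h$, define
$$g_n^*(x)=\frac1n\sum_iW(x,X_i),\qquad g^*(x)=EW(x,X),\qquad f_\theta^*(x)=\int W(x,y)f_\theta(y)\,dy.$$
We suppose that $g^*$ and the $f_\theta^*$ are finite and positive on a common support, over which all $x$-integrals are taken. With $\tilde u_\theta=\nabla\log f^*_\theta$, the estimating equation for $D^*(g_n^*,f_\theta^*)$ is
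$$\Psi_n(\theta):=\frac1A\int(g_n^{*A}-f_\theta^{*A})\,w_\theta\,dx=0,\qquad w_\theta=\big\{A^2\beta^2e^{\beta f_\theta^{*A}}f_\theta^{*A}+(A+B)f_\theta^{*B}\big\}\tilde u_\theta. \tag{1}$$
Let $\Psi$ be the same expression with $g^*$ in place of $g_n^*$. We write $|\cdot|$ for Euclidean and operator norms, $E[U;F]$ for $E(U1_F)$, and $C$ for positive constants not depending on $n$.

Our basic assumptions are as follows.

1. $\Psi$ is twice continuously differentiable on a closed ball $\omega$ centred at a point $\theta^g$. Also $\Psi(\theta^g)=0$, and $J=-\nabla\Psi(\theta^g)$ is nonsingular.
2. Each $w_\theta(x)$ is continuously differentiable on $\omega$, and $g^{*A}(|w_\theta|+|\nabla w_\theta|)\le m$ there, for some positive integrable function $m(x)$.

Put $\nu(dx)=m(x)dx$ and $k_\theta=g^{*A}w_\theta/m$. Write $k$ and $\dot k$ for $k_\theta$ and $\nabla k_\theta$ at $\theta^g$. Define
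$$\xi_y(x)=\frac{W(x,y)}{g^*(x)},\qquad N_r(y)=\int\xi_y^r\,d\nu,\qquad Y(y)=1+N_1(y),\qquad \mathcal Ls=J^{-1}\int sk\,d\nu.$$
Inside probabilities and expectations, functions of $y$ are evaluated at $X$. The influence function is $\mathrm{IF}(y)=\mathcal L(\xi_y-1)$, and $|\mathrm{IF}|\le CY$.

3. $EY^2<\infty$, and $\Sigma=\operatorname{Var}\mathrm{IF}(X)$ is nonsingular.

For $I\subset\{1,\dots,n\}$ let $s_I=n^{-1}\sum_{i\in I}(\xi_{X_i}-1)$. For the whole sample this is $s_n=g_n^*/g^*-1$. With $\bar A=\max(A,1)$, put
$$K(s)=\frac{(1+s)^A-1}{A},\qquad H(s)=(1+s^2)^{\bar A/2}-1.$$
The function $H$ increases with $|s|$. It is comparable to $s^2$ for $|s|\le1$ and to $|s|^{\bar A}$ for $|s|\ge1$. Hence
$$H(s+t)\le C\{H(s)+H(t)\},\qquad |K(s)-s|\le CH(s)\quad\text{for } s\ge-1. \tag{2}$$
Finally, let $R_n=\int H(s_n)d\nu$ and $Z_n=R_n+\int|s_n|d\nu$.

**Lemma 1.** *Under Assumptions 1 and 2, after shrinking $\omega$, there is $r_0>0$ with the following property. Whenever $R_n\le r_0$, Equation (1) has exactly one root $\theta_n^*$ in $\omega$, and $d=\theta_n^*-\theta^g$ satisfies*
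$$|d|\le CZ_n\le CR_n^{1/2},\qquad |d-\mathcal LK(s_n)|\le CZ_n^2,\qquad |d-\mathcal Ls_n|\le CR_n.$$

*Proof.* Since $|s|\le C\{H(s)^{1/2}+H(s)\}$, the Cauchy–Schwarz inequality gives $Z_n\le CR_n^{1/2}$ when $R_n\le1$. We have
$$\Psi_n(\theta)-\Psi(\theta)=\int K(s_n)k_\theta\,d\nu. \tag{3}$$
This difference and its derivative are bounded by $CZ_n$ on $\omega$.

Shrink $\omega$ so that $|I_p+J^{-1}\nabla\Psi|\le1/4$ on it. For small $r_0$, the map $\theta\mapsto\theta+J^{-1}\Psi_n(\theta)$ has Lipschitz constant at most $1/2$. It moves $\theta^g$ by at most $CZ_n$, so it maps $\omega$ into itself. Its unique fixed point satisfies $|d|\le CZ_n$. Expanding $\Psi_n(\theta_n^*)=0$ about $\theta^g$ gives the second bound, and (2) then gives the third. ∎

From now on $\theta_n^*$ is any statistic equal to this root on $\{R_n\le r_0\}$.

The root can be selected without knowing $\theta^g$. Take $r_0$ so small that $|d|$ is less than a third of the radius of $\omega$. If a pilot estimator is also that close to $\theta^g$, then $\theta_n^*$ is the root nearest to it. Using the nearest root therefore changes the probabilities below by at most the probability that the pilot misses this smaller ball.

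## 4 Rate of Convergence of the Minimum GSB* Divergence Estimator

Let $T_n=\sqrt n(\theta_n^*-\theta^g)$ and $S_n=\sqrt n\,\mathcal Ls_n=n^{-1/2}\sum_i\mathrm{IF}(X_i)$. With $Z\sim N_p(0,\Sigma)$, we shall bound
$$d_n=\sup_{\mathcal C\text{ convex}}|P(T_n\in\mathcal C)-P(Z\in\mathcal C)|$$
in terms of
$$L_n=E\big[Y^2\min(1,Y/\sqrt n)\big],\qquad \Lambda_n=nE\min\Big\{1,\sqrt n\int H(\xi_X/n)\,d\nu\Big\}.$$

**Lemma 2.** *Let $z_i\ge0$ be finitely many independent variables with $\sum Ez_i\le1$, and let $U=\sum(z_i-Ez_i)$. Then $EH(U)\le C\sum EH(z_i)$. If $A>2$, then also*
$$E|U|^A\le C\Big\{\sum Ez_i^A+\min\Big(1,\sum Ez_i^2\Big)^{A/2}\Big\}.$$

*Proof.* For independent variables $\zeta_i$, the inequalities of Rosenthal (1970) state that
$$E\Big|\sum\zeta_i\Big|^r\le C_r\Big\{\sum E|\zeta_i|^r+\Big(\sum E|\zeta_i|^t\Big)^{r/t}\Big\},\qquad r\ge t,$$
with $t=2$ for centred variables and $t=1$ for nonnegative ones.

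Put $z_i'=z_i1\{z_i\le1\}$ and $z_i''=z_i-z_i'$, and split $U=U'+U''$ accordingly. Then $v=\sum Ez_i'^2\le\min(1,\sum Ez_i^2)$, and $\sum Ez_i''\le\min(1,\sum Ez_i''^r)$ for $r\ge1$. Therefore
$$E|U'|^r\le C\Big(v^{r/2}+\sum Ez_i'^r\Big)\le Cv\quad(r\ge2),\qquad E|U''|^r\le C\sum Ez_i''^r\quad(r\ge1).$$
Taking $r=A$ proves the second assertion. For the first, use $H(U')\le C(U'^2+|U'|^{\max(2,A)})$ and $H(U'')\le C(|U''|+|U''|^{\bar A})$. ∎

We apply Lemma 2 at each $x$ to $z_i=n^{-1}\xi_{X_i}(x)1\{X_i\in\mathcal E\}$, $i\in I$, for suitable sets $\mathcal E$. Let $e(x)=E[\xi_X(x);X\notin\mathcal E]$. If $X_i\in\mathcal E$ for all $i\in I$, then
$$|s_I|\le|U|+e,\qquad\text{where}\quad 0\le e\le1,\quad \int e\,d\nu\le E[Y;X\notin\mathcal E]. \tag{4}$$

Now divide $\{1,\dots,n\}$ into halves $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

**Lemma 3.** *Under Assumptions 1–3, uniformly over convex $\mathcal C$, we have $|P(S_n\in\mathcal C)-P(Z\in\mathcal C)|\le CL_n$. If an event $F$ and a variable $\Delta\ge0$ both depend only on the observations in one half $I_l$, then*
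$$P\{F,\ \operatorname{dist}(S_n,\partial\mathcal C)\le\Delta\}\le CE[\min(1,\Delta+L_n);F].$$

*Proof.* We use two standard facts.

- For $n$ i.i.d. standardized vectors with third absolute moment $\mu_3$, the normal approximation error over convex sets is at most $C_p\mu_3/\sqrt n$ (Bentkus, 2003).
- The set of points within distance $\delta$ of the boundary of a convex set has standard normal measure at most $C_p\delta$ (Bhattacharya and Rao, 1976, Section 3).

We may assume that $L_n$ is small. Replace $\mathrm{IF}$ by $\mathrm{IF}\cdot1\{Y\le\sqrt n\}$. This changes the sum with probability at most $nP(Y>\sqrt n)\le L_n$. The truncated variable has mean $O(L_n/\sqrt n)$, covariance $\Sigma+O(L_n)$ and third absolute moment $O(\sqrt nL_n)$. The normal law matching its normalized sum is therefore within $CL_n$ of $N_p(0,\Sigma)$ in total variation. This proves the first claim, and the same argument applies to the sum over either half.

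For the second claim, condition on the observations in $I_l$. The $\Delta$-neighbourhood of $\partial\mathcal C$ is then a fixed difference of two nested convex sets. Apply the first claim to the other half, and then the second fact. ∎

**Theorem 1.** *Under Assumptions 1–3,*
$$d_n\le C(L_n+\Lambda_n)\qquad(n\ge2).$$
*The constant depends only on $p$, $A$ and upper bounds for $EY^2$, $|J^{-1}|$, $|\Sigma^{-1}|$, $\sup_\omega|\nabla^2\Psi|$ and the reciprocal radius of $\omega$.*

*Proof.* Put $\Delta_l=\sqrt n\int H(s_{I_l})d\nu$ and $\mathcal E=\{y:\sqrt n\int H(\xi_y/n)d\nu\le1\}$. By (2), (4) and Lemma 2,
$$E\min(1,\Delta_l)\le nP(X\notin\mathcal E)+Cn^{3/2}E\Big[\int H(\xi_X/n)d\nu;X\in\mathcal E\Big]+C\sqrt nE[Y;X\notin\mathcal E].$$
The first two terms total at most $C\Lambda_n$. Splitting at $Y=\sqrt n$ gives $\sqrt nE[Y;X\notin\mathcal E]\le nP(X\notin\mathcal E)+L_n$. Thus
$$E\min(1,\Delta_l)\le C(L_n+\Lambda_n). \tag{5}$$

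By (2), $\sqrt nR_n\le C\max(\Delta_1,\Delta_2)$. Hence $P(R_n>r_0)\le C(L_n+\Lambda_n)$.

Suppose that $R_n\le r_0$ and exactly one of $T_n,S_n$ lies in $\mathcal C$. By Lemma 1, $\operatorname{dist}(S_n,\partial\mathcal C)\le C\Delta_l$ for at least one $l$. Each $\Delta_l$ depends on one half only, so Lemma 3 and (5) finish the proof. ∎

**Corollary 1.** *In addition, let $3/2\le r\le2$, $EY^{2r-1}<\infty$ and $EN_r<\infty$. If $A>r$, assume also that $EN_A^{(2r-1)/(2A-1)}<\infty$. Then $d_n=O(n^{-1/2})$ if $r=2$, and $d_n=o(n^{3/2-r})$ if $r<2$.*

*Proof.* For $t\ge0$ we have $H(t)\le C\{\min(t^2,t^r)+t^A1(A>r)\}$. Hence $n^{r-3/2}(L_n+\Lambda_n)$ is at most a constant times the sum of the expectations of
$$n^{r-3/2}Y^2\min(1,Y/\sqrt n),\qquad\int\min(n^{r-2}\xi_X^2,\xi_X^r)\,d\nu,\qquad n^{r-1/2}\min(1,n^{1/2-A}N_A),$$
the last being present only if $A>r$. These are dominated by the three variables in the hypothesis, and they tend to zero when $r<2$. ∎

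The case $r=3/2$ gives consistency and asymptotic normality. For a bounded kernel, $EN_{3/2}\le C\int g^{*-1/2}d\nu$, and finiteness of this integral plays the role of the square root integrability condition of Basak and Basu (2024). The two sets of hypotheses are not nested: ours use an envelope over $\omega$ and a moment of $N_A$, but no bound on a density ratio.

## 5 Second Order Distribution of the Estimator

Fix $c$ with $c^T\Sigma c=1$. Put $T=c^TT_n$, $S=c^TS_n$ and $\ell=c^T\mathrm{IF}$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We add two assumptions.

4. On $\omega$, $\Psi$ is three times and $w_\theta(x)$ twice continuously differentiable, with $g^{*A}|\nabla^2w_\theta|\le m$. Moreover $EY^3<\infty$, $EN_2<\infty$, and $\ell(X)$ is non-lattice.
5. If $A>2$, put $\vartheta=(6A-3)/(6A-2)$ and
$$N(y)=\int W(x,y)^A|w_{\theta^g}(x)|\,dx+N_A(y)^\vartheta .$$
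Then $P(N>u)\le\Pi(u)$, where $\Pi$ is regularly varying at infinity with index $-\tau$, and $2/(2A-1)<\tau<1$.

The power $\vartheta<1$ allows the envelope to have a slightly heavier tail than the integral at $\theta^g$. This will let us find exact orders in Section 6.

For $A>2$ define $u_n=n^{A-1/2}$ and $\pi_n=n\Pi(u_n)$, so that $\pi_n\to0$. Define also
$$D(y)=\frac1Ac^TJ^{-1}\int W(x,y)^Aw_{\theta^g}(x)\,dx,\qquad \Gamma_n(t)=nE\big[\Phi(t-D/u_n)-\Phi(t)\big],$$
$$j(s)=\sqrt n\int|s|^A(|k|+n^{-1/6})\,d\nu .$$
For $A\le2$, set $N,D,\Gamma_n,\pi_n$ and $j$ equal to zero, $u_n=1$ and $\tau=1/2$. In both cases let $\rho_n=n^{-1/2}+\pi_n$.

For $A>2$ we have $u_n^{1/\vartheta}=n^{A-1/3}$, and so
$$|D|\le CN,\qquad j(\xi_y/n)\le N(y)/u_n+\{N(y)/u_n\}^{1/\vartheta}. \tag{6}$$
Karamata's theorem (Bingham et al., 1987, Section 1.5) gives $\int_0^u\min(1,\Pi)\sim u\Pi(u)/(1-\tau)$. Hence, for fixed $\epsilon>0$ and large $n$,
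$$nP(N>\epsilon u_n)\le2\epsilon^{-\tau}\pi_n,\qquad nE[N/u_n;N\le\epsilon u_n]\le C\epsilon^{1-\tau}\pi_n. \tag{7}$$
In particular, $\sup_t|\Gamma_n(t)|=O(\pi_n)$.

Write $\|\cdot\|$ for the norm of $L^2(\nu)$. Let $Q$ be the bounded symmetric bilinear form on this space with
$$Q(s,s)=c^TJ^{-1}\Big\{\frac{A-1}2\int s^2k\,d\nu+\Big(\int s\dot k\,d\nu\Big)\mathcal Ls+\frac12\nabla^2\Psi(\theta^g)[\mathcal Ls,\mathcal Ls]\Big\}. \tag{8}$$
Put $q_{ii'}=Q(\xi_{X_i}-1,\xi_{X_{i'}}-1)$, and
$$b=Eq_{11},\qquad \kappa=E\ell^3+6E[\ell(X_1)\ell(X_2)q_{12}],\qquad \Phi_n(t)=\Phi(t)-\frac{\varphi(t)}{\sqrt n}\Big\{b+\frac\kappa6(t^2-1)\Big\}.$$
We shall compare $T$ with
$$V=S+\frac{\sqrt n}{n(n-1)}\sum_{i\ne i'}q_{ii'}+\frac b{\sqrt n}
=S+\frac n{n-1}\Big\{\sqrt nQ(s_n,s_n)-n^{-3/2}\sum_iq_{ii}\Big\}+\frac b{\sqrt n}. \tag{9}$$

Here $E(q_{12}\mid X_1)=0$ and $Eq_{12}^2<\infty$, so $V-b/\sqrt n$ is a standardized U-statistic of degree two. Jing and Wang (2003) showed that such a statistic has distribution function $\Phi(t)-\kappa(t^2-1)\varphi(t)/(6\sqrt n)+o(n^{-1/2})$, uniformly in $t$. Their conditions are that $\ell(X)$ is non-lattice, $E|\ell|^3<\infty$ and $E|q_{12}|^{5/3}<\infty$. Consequently
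$$\sup_t|P(V\le t)-\Phi_n(t)|=o(n^{-1/2}). \tag{10}$$

Assumptions 1–5 are in force in the next two lemmas.

**Lemma 4.** *Fix $\epsilon\in(0,1)$ and let $\mathcal G_I=\{N(X_i)\le\epsilon u_n\text{ for all }i\in I\}$. Uniformly in $I$, with $C$ independent of $\epsilon$,*
$$E[j(s_I);\mathcal G_I]\le C\epsilon^{1-\tau}\pi_n+o(\rho_n).$$

*Proof.* Let $A>2$ and $v(x)=E\xi_X(x)^2$, so that $\int v\,d\nu<\infty$. By (4), (6) and Lemma 2, the left side is at most a constant times
$$nE[N/u_n;N\le\epsilon u_n]+\sqrt n\int\min(1,v/n)^{A/2}d\nu+\sqrt nE[Y;N>\epsilon u_n].$$
The first term is bounded in (7). The second is $o(n^{-1/2})$, because $n\min(1,v/n)^{A/2}$ is at most $v$ and tends to zero. By Hölder's inequality, the third is at most
$$\sqrt n\,E[Y^3;N>\epsilon u_n]^{1/3}P(N>\epsilon u_n)^{2/3}=o(n^{-1/6}\pi_n^{2/3})=o(\rho_n).\qquad∎$$

**Lemma 5.** *Write $j_l=j(s_{I_l})$. There are nonnegative variables $M_l,\zeta_l$, depending only on the half $I_l$, such that $M_l$ is uniformly integrable in $n$ and $\zeta_l\to0$ in probability. For large $n$, on the event $\Omega=\{M_l\le\sqrt n,\ j_l\le1,\ l=1,2\}$, they satisfy*
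$$|T-S|+|V-S|\le C\sum_l\Big(\frac{M_l}{\sqrt n}+j_l\Big),\qquad |T-V|\le C\sum_l\Big(\frac{\zeta_l}{\sqrt n}+j_l\Big).$$

*Proof.* Take
$$M_l=1+n\|s_{I_l}\|^2+\frac1n\sum_{i\in I_l}|q_{ii}|,$$
$$\zeta_l=n\int s_{I_l}^2\min(1,|s_{I_l}|)\,d\nu+\frac{M_l^{3/2}}{\sqrt n}+\frac1n\Big|\sum_{i\in I_l}(q_{ii}-b)\Big|.$$
For almost every $x$, the sequence $ns_{I_l}(x)^2$ is uniformly integrable, by the central limit theorem and convergence of its mean. That mean is at most $E\xi_X(x)^2$. By dominated convergence,
$$\sup_nE\int(ns_{I_l}^2-M)_+\,d\nu\to0\qquad(M\to\infty).$$
Together with $E|q_{11}|<\infty$, this proves that $M_l$ is uniformly integrable. The first term of $\zeta_l$ is at most $\int(ns_{I_l}^2-M)_+d\nu+M\int|s_{I_l}|d\nu$, so it tends to zero in mean. The other two tend to zero in probability, by tightness and the law of large numbers.

On $\Omega$ we have $\|s_n\|^2\le Cn^{-1/2}$ and $j(s_n)\le C(j_1+j_2)\le C$. Therefore
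$$R_n\le C\{\|s_n\|^2+n^{-1/3}j(s_n)\}\le r_0,\qquad \sqrt nR_n^{3/2}\le C\{\sqrt n\|s_n\|^3+j(s_n)\}.$$
By (3), Lemma 1 and Taylor's theorem,
$$d=\mathcal LK(s_n)+J^{-1}\Big\{\Big(\int K(s_n)\dot k\,d\nu\Big)d+\frac12\nabla^2\Psi(\theta^g)[d,d]\Big\}+O(R_n^{3/2}).$$
Inside the braces, replacing $d$ by $\mathcal Ls_n$ and $K(s_n)$ by $s_n$ costs $O(R_n^{3/2})$. For the first term we use
$$\Big|K(s)-s-\frac{A-1}2s^2\Big|\le C\{s^2\min(1,|s|)+|s|^A1(A>2)\}.$$
It follows that
$$|T-S-\sqrt nQ(s_n,s_n)|\le C\Big\{\sqrt n\int s_n^2\min(1,|s_n|)\,d\nu+\sqrt n\|s_n\|^3+j(s_n)\Big\}.$$
Each term on the right is at most a constant times the sum of the corresponding terms for $s_{I_1}$ and $s_{I_2}$. Both inequalities now follow from (9) and the boundedness of $Q$. ∎

**Theorem 2.** *Under Assumptions 1–5,*
$$\sup_t\big|P(T\le t)-\Phi_n(t)-\Gamma_n(t)\big|=o(n^{-1/2}+\pi_n).$$

*Proof.* Let $F=1\{T\le t\}-1\{V\le t\}$. By (10), it suffices to show that $EF=\Gamma_n(t)+o(\rho_n)$. All estimates below are uniform in $t$. Fix $\epsilon,\delta\in(0,1)$ and $M>1$, and let $\mathcal G=\mathcal G_{I_1}\cap\mathcal G_{I_2}$.

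*Step 1: no extreme observation.* Define
$$\mathcal B_l=\{M_l>M\}\cup\{\zeta_l>\delta\}\cup\{j_l>\delta/\sqrt n\}.$$
We divide the event $\mathcal G\cap\{F\ne0\}$ into three parts.

(a) $\Omega$ fails. By uniform integrability and Markov's inequality, this part has probability at most $o(n^{-1/2})+\sum_lE[j_l;\mathcal G_{I_l}]$.

(b) $\Omega$ holds and neither $\mathcal B_l$ occurs. Then $|V-t|\le C\delta/\sqrt n$ by Lemma 5. By (10), this has probability at most $C\delta/\sqrt n+o(n^{-1/2})$.

(c) $\Omega$ holds and some $\mathcal B_l$ occurs. Among such $l$, choose one maximizing $M_l/\sqrt n+j_l$. For an index whose $\mathcal B_l$ does not occur, this quantity is at most $2M/\sqrt n$. Since $t$ lies between $T$ and $V$, Lemma 5 gives, for the chosen $l$,
$$|S-t|\le C\{(M_l+M)/\sqrt n+j_l\}.$$
Apply Lemma 3 to a half-space and the event $\mathcal B_l\cap\mathcal G_{I_l}$, noting that $L_n=O(n^{-1/2})$. The probability is at most
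$$C\sum_lE\Big[\frac{M_l+M}{\sqrt n}+j_l;\ \mathcal B_l\cap\mathcal G_{I_l}\Big]
\le C\sum_l\Big\{\frac{E[M_l;M_l>M]+MP(\zeta_l>\delta)}{\sqrt n}+\frac M\delta E[j_l;\mathcal G_{I_l}]\Big\}.$$

Adding the three parts and using Lemma 4,
$$\limsup_n\rho_n^{-1}\sup_tE[|F|;\mathcal G]\le C\Big\{\delta+\sup_{n,l}E[M_l;M_l>M]+\frac M\delta\epsilon^{1-\tau}\Big\}. \tag{11}$$

*Step 2: one extreme observation.* This step is needed only for $A>2$. By Bonferroni's inequality and (7),
$$E[F;\mathcal G^c]=\sum_iE[F;N(X_i)>\epsilon u_n]+O(\pi_n^2).$$
Since $EY^3$ and $EN_2$ are finite, we can choose $\delta_n\to0$ so slowly that
$$nP(Y>\delta_n\sqrt n)+nP(N_2>\delta_nn^{3/2})=o(n^{-1/2}).$$
Let
$$\mathcal Y=\{y:\epsilon u_n<N(y)\le u_n/\epsilon,\ \ Y(y)\le\delta_n\sqrt n,\ \ N_2(y)\le\delta_nn^{3/2}\}.$$
By (7),
$$nP(N>\epsilon u_n,\ X\notin\mathcal Y)\le2\epsilon^\tau\pi_n+o(n^{-1/2}). \tag{12}$$

Condition on $X_i=y\in\mathcal Y$, and let $I$ consist of the other indices. Write $s_n=s'+z$, where $z=\xi_y/n$ and $s'=s_I-1/n$. The stochastic orders below are uniform in $y\in\mathcal Y$.

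Lemma 4 and $P(\mathcal G_I)\to1$ give $j(s')=o_P(1)$, while (6) gives $j(z)=O(1)$. The definition of $\mathcal Y$ gives $\sqrt n\|s_n\|^2=o_P(1)$ and $\int|s_n|d\nu=O_P(n^{-1/2})$. Thus $Z_n=O_P(n^{-1/3})$, and Lemma 1 yields
$$T=\sqrt n\,c^T\mathcal LK(s_n)+o_P(1).$$
For every $\delta'>0$ there is a constant $C_{\delta'}$ such that
$$|K(s'+z)-(s'+z)-z^A/A|\le\delta'z^A+C_{\delta'}\{(s'+z)^2+|s'|^A\}.$$
This follows because $K(s)-s=O(s^2)$ on bounded sets and $K(s)-s\sim s^A/A$ at infinity. Integrating against $|k|\,d\nu$ and letting $\delta'\to0$, we obtain
$$T=S+D(y)/u_n+o_P(1).$$

On the other hand, $|q_{ii}|\le C\{1+N_2(y)\}=o(n^{3/2})$, so (9) gives $V=S+o_P(1)$. Since $\ell(y)=o(\sqrt n)$, the conditional law of $S$ tends to $N(0,1)$. Therefore, uniformly on $\mathcal Y$,
$$E(F\mid X_i=y)=\Phi(t-D(y)/u_n)-\Phi(t)+o(1).$$

Integrate over $\mathcal Y$ and sum over $i$, using $nP(X\in\mathcal Y)=O(\pi_n)$. The remaining $y$ with $N(y)>\epsilon u_n$ are controlled by (12). Those with $N(y)\le\epsilon u_n$ contribute at most $C\epsilon^{1-\tau}\pi_n$ to $|\Gamma_n|$, by (6) and (7). Hence
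$$|E[F;\mathcal G^c]-\Gamma_n(t)|\le C(\epsilon^\tau+\epsilon^{1-\tau})\pi_n+o(\rho_n).$$
Combine this with (11). Letting first $\epsilon\to0$, and then $M\to\infty$ and $\delta\to0$, completes the proof. ∎

## 6 The Normal Model with a Gaussian Kernel

Consider the normal family, parametrized by its mean and variance, and let $W(\cdot,y)$ be the $N(y,h^2)$ density. By translation we may take the reference parameter to be $\theta_0=(0,\sigma^2)$. Then $f=f^*_{\theta_0}$ is the $N(0,\sigma^2+h^2)$ density. Throughout this section,
$$\alpha\ge0,\qquad\text{and either }\beta=0\text{ or }A\ge1/2. \tag{13}$$
Put $a=1+\alpha$ and $\eta=h^2/\sigma^2$. Let $a_0=a$ if $\beta=0$, and $a_0=\min(a,2A)$ otherwise. Then $a_0\ge1$.

As pilot we take the normal law whose median and interquartile range match those of the sample. The estimator is the root of (1) nearest to the pilot, or the pilot itself if there is no unique nearest root. Sample quartiles have exponentially small deviation probabilities. By the remark after Lemma 1, our results therefore apply to this one estimator for every sufficiently small $\omega$.

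**Lemma 6.** *Let $0<a'<a_0$. On a sufficiently small ball about $\theta_0$,*
$$|\nabla^iw_\theta|\le Cf^{a'-A},\qquad|\nabla^i(f_\theta^{*A}w_\theta)|\le Cf^{a'}\qquad(0\le i\le3). \tag{14}$$
*If $G=N(0,\sigma^2)$ and $m=Cf^{a'}$, then for $r>0$,*
$$N_r(y)=C_r\exp\Big\{\psi(r,a')\frac{y^2}{2\sigma^2}\Big\},\qquad\psi(r,a')=\frac{r(r-a')}{r+a'\eta}. \tag{15}$$
*For this $G$ and $a'$ close enough to $a_0$, Assumptions 1–4 hold with $\theta^g=\theta_0$, for every $c$.*

*Proof.* For any $\delta>0$, we have $C^{-1}f^{1+\delta}\le f_\theta^*\le Cf^{1-\delta}$ on a small enough ball. Differentiation in $\theta$ introduces only polynomial and bounded factors. This gives (14) and the required smoothness. Completing the square in $\int W^rf^{a'-r}dx$ gives (15).

By (15), $EN_r^t<\infty$ exactly when $t\psi(r,a')<1$. The function $\psi$ decreases in $a'$, with $\psi(1,1)=0$ and $\psi(2,1)=2/(2+\eta)<1$. Hence $EY^3$ and $EN_2$ are finite for $a'$ near $a_0$.

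The matrix
$$J=\int\big(A^2\beta^2e^{\beta f^A}f^{2A}+af^a\big)\tilde u_{\theta_0}\tilde u_{\theta_0}^T\,dx$$
is positive definite, and it is diagonal by symmetry.

For $c\ne0$, the function $c^T\mathrm{IF}$ equals a constant plus the Gaussian convolution of $f^{A-1}c^TJ^{-1}w_{\theta_0}$. The latter function has polynomial growth. It takes both signs, because a nonzero combination of the scores does. By completeness of the normal location family, $c^T\mathrm{IF}$ is nonconstant. Since it is also continuous, $c^T\mathrm{IF}(X)$ is nondegenerate and non-lattice. ∎

Let $A_c$ be the larger root of
$$A^2-(3a-1+2a\eta)A+a\eta=0. \tag{16}$$
The quadratic is negative at $2$ and at $a$, so $A_c>\max(2,a)$. For $A>a$ put
$$\tau_A=\frac{A+a\eta}{A(A-a)},\qquad\gamma=\Big(A-\frac12\Big)\tau_A-1=\frac{A-1/2}{A-a}\Big(1+\frac{a\eta}A\Big)-1.$$
As $A$ increases on $(a,\infty)$, $\gamma$ decreases strictly from $\infty$ to $0$. It equals $1/2$ exactly at $A_c$.

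**Theorem 3.** *Let $G=N(0,\sigma^2)$ and assume (13).*

1. *If $A<A_c$, then $d_n=O(n^{-1/2})$. For every $c$, $P(T\le t)=\Phi_n(t)+o(n^{-1/2})$ uniformly in $t$.*
2. *Let $A\ge A_c$, let $T$ be the standardized estimator of $\sigma^2$, and put $\pi_n^*=n^{-\gamma}(\log n)^{\tau_A-1/2}$. There is $C_*>0$ such that, uniformly in $t$,*
$$P(T\le t)=\Phi_n(t)-C_*\pi_n^*\int_0^\infty x^{-\tau_A}\varphi(t-x)\,dx+o(n^{-1/2}+\pi_n^*).$$
*Also $d_n=O(n^{-\gamma+\delta})$ for every $\delta>0$. If $A>A_c$, then $d_n=n^{-\gamma+o(1)}$.*
3. *For the estimator of $\sigma^2$, $\sup_t|P(T\le t)-\Phi(t)|=O(n^{-1/2})$ if and only if $A<A_c$ or $A=A_c\ge7/2$.*

*Proof.* For $A\le2$, part 1 follows from Lemma 6, Corollary 1 and Theorem 2.

Let $2<A<A_c$. If $A\le a$, then $\psi(A,a_0)\le0$. If $A>a$, then $a_0=a$ and $1/\psi(A,a_0)=\tau_A>3/(2A-1)$. In both cases we can choose $a'$ so that $EN_A^\tau<\infty$ for some $\tau\in(3/(2A-1),1)$. Corollary 1 then applies with $r=2$. Since $N\le1+2N_A$, Assumption 5 holds with $\Pi(u)=Cu^{-\tau}$. Then $\pi_n$ and $\Gamma_n$ are $o(n^{-1/2})$, and Theorem 2 completes part 1.

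Now let $A\ge A_c$ and $\tau=\tau_A$. Then $a_0=a$, and $2/(2A-1)<\tau\le3/(2A-1)<1$. For $0<t<\tau$, take $a'$ so close to $a$ that $EN_A^t<\infty$. Then
$$\Lambda_n\le Cn^{-1/2}EN_2+Cn^{1-(A-1/2)t}EN_A^t,$$
and Theorem 1 gives the upper bound on $d_n$.

Next we find the tails of $D$ and $N$. The term of $w_{\theta_0}$ involving $\beta$ contributes a bounded function of $y$ to each. For the other term, $W(x,y)^Af(x)^{a-A}$ equals a constant times $e^{y^2/(2\sigma^2\tau)}$ times a normal density in $x$. That density has fixed variance and mean $yA(1+\eta)/(A+a\eta)$. For the variance coordinate, $c^TJ^{-1}\tilde u_{\theta_0}$ is a positive multiple of $x^2-\sigma^2-h^2$. Hence, for some $D_0>0$,
$$D(y)\sim D_0y^2e^{y^2/(2\sigma^2\tau)}\quad(|y|\to\infty),\qquad N(y)\le C(1+y^2)e^{y^2/(2\sigma^2\tau)}.$$
For the second relation we have taken $a'$ so close to $a$ that $\vartheta\psi(A,a')<1/\tau$.

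Let $y_u>0$ solve $D_0y_u^2e^{y_u^2/(2\sigma^2\tau)}=u$, so that $y_u^2\sim2\sigma^2\tau\log u$. By Mills' ratio,
$$P(D>u)\sim\frac{2\sigma}{\sqrt{2\pi}\,y_u}\Big(\frac{D_0y_u^2}u\Big)^\tau\sim C_0u^{-\tau}(\log u)^{\tau-1/2},\qquad C_0>0.$$
The same calculation verifies Assumption 5 with $\Pi$ of this order. Thus $\pi_n\asymp\pi_n^*$, and $nP(D>u_n)\sim C_*\pi_n^*$ for some $C_*>0$.

Since $D$ is bounded below and $n/u_n=o(n^{-1/2})$,
$$\Gamma_n(t)=-n\int_0^\infty P(D>xu_n)\varphi(t-x)\,dx+o(n^{-1/2}).$$
The ratio $P(D>xu_n)/P(D>u_n)$ tends to $x^{-\tau}$ uniformly for $x\ge\epsilon$. By Karamata's theorem, its integral over $(0,\epsilon)$ tends to $\epsilon^{1-\tau}/(1-\tau)$. Theorem 2 now gives the expansion in part 2. For $A>A_c$ its additional term dominates. Since half-spaces are convex, this also gives the lower bound on $d_n$.

Part 3 follows because, for $A\ge A_c$, we have $\pi_n^*=O(n^{-1/2})$ only when $A=A_c$ and $\tau_A\le1/2$. At $A=A_c$ we have $\tau_A=3/(2A-1)$, so the latter condition reads $A\ge7/2$. ∎

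For the power divergences the coefficients can be evaluated in closed form.

**Corollary 2.** *Let $G=N(0,\sigma^2)$, $\alpha=\beta=0$ and $-1<\lambda<\eta+\sqrt{1+\eta+\eta^2}$. The estimator $\hat\sigma^2$ satisfies, uniformly in $t$,*
$$P\Big\{\frac{\sqrt n(\hat\sigma^2-\sigma^2)}{\sqrt2\,\sigma^2}\le t\Big\}=\Phi(t)-\frac{\varphi(t)}{\sqrt{2n}}\Big\{\frac{\lambda(1+3\eta)}{\eta^2(1+\eta)}-1+\frac23(t^2-1)\Big\}+o(n^{-1/2}).$$

*Proof.* The stated range is $0<A<A_c$. The influence function does not depend on $\lambda$, and $\ell(y)=(y^2/\sigma^2-1)/\sqrt2$. At $\lambda=0$, Equation (1) matches the first two moments. This gives $q_{ii'}=-X_iX_{i'}/(\sqrt2\sigma^2)$, so $b=-1/\sqrt2$ and $\kappa=2\sqrt2$.

For general $\lambda$, put $z=x/\sqrt{\sigma^2+h^2}$. Collecting the terms of (8) that contain $\lambda$ shows that $Q(s,s)$ increases by
$$\frac\lambda2\int(s-\tilde u_{\theta_0}^T\mathcal Ls)^2\,\frac{(1+\eta)(z^2-1)}{\sqrt2}\,f\,dx.$$
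Let $\chi_i$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$\xi_y(x)=\sum_{i\ge0}(1+\eta)^{-i/2}\chi_i(y/\sigma)\chi_i(z).$$
For $s=\xi_y-1$, the residual $s-\tilde u_{\theta_0}^T\mathcal Ls$ consists of the terms with $i\ge3$. These are orthogonal in $y$ to $\ell(y)=\chi_2(y/\sigma)$, so $\kappa$ is unchanged. Since $\int\chi_i(z)^2(z^2-1)\varphi(z)dz=2i$, the constant $b$ increases by
$$\frac\lambda{\sqrt2}\sum_{i\ge3}i(1+\eta)^{1-i}=\frac\lambda{\sqrt2}\cdot\frac{1+3\eta}{\eta^2(1+\eta)}.\qquad∎$$

The Gaussian kernel is transparent in this case, so the bandwidth has no effect on the limit law. For $\lambda\neq0$, however, it enters the next term with a coefficient of order $h^{-4}$ for small $h$.

Our last result allows arbitrary contamination.

**Theorem 4.** *Let $\alpha>0$, $0<A<1+\alpha$, and either $\beta=0$ or $A>1/2$. There are $\epsilon_0>0$ and $C$ with the following property. For every $G=(1-\epsilon)N(0,\sigma^2)+\epsilon G_1$, with $0\le\epsilon\le\epsilon_0$ and $G_1$ arbitrary, $\Psi$ has a unique zero $\theta^g$ in a fixed ball about $\theta_0$. Moreover $d_n\le Cn^{-1/2}$ for all $n\ge2$.*

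*Proof.* Here $a_0>\max(1,A)$. Choose $a'$ strictly between these numbers, and take $m=Cg^{*A}f^{a'-A}$, as (14) permits. For $\epsilon\le1/2$ we have $f/2\le g^*\le C$, so
$$m/g^*\le C(f^{a'-1}+f^{a'-A}). \tag{17}$$
The right side is bounded and integrable. Thus $Y$ and $EN_2\le C\int m/g^*dx$ are bounded uniformly in $G$, and so is $N_A\le C\int W^Adx$. The proof of Corollary 1 gives $L_n+\Lambda_n\le Cn^{-1/2}$.

It remains to bound the constant of Theorem 1. Since $|g^*-f|\le C\epsilon$, (14) shows that $\Psi$ and its first two derivatives converge to their versions at $\epsilon=0$, uniformly in $\theta$ and $G_1$. The contraction argument of Lemma 1 gives a unique zero $\theta^g\to\theta_0$, and $J$ converges to its value at the model. By (17) and dominated convergence, $\mathrm{IF}$ converges uniformly in $y$ and $G_1$, and hence $\Sigma$ converges. All the quantities listed in Theorem 1 are therefore uniformly bounded for small $\epsilon_0$.

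Finally, by Hoeffding's inequality and after reducing $\epsilon_0$, the pilot misses the required ball with probability at most $Ce^{-n/C}$, uniformly in $G$. ∎

## 7 Conclusion

We have given an error bound and a second order expansion for the minimum GSB* divergence estimator, without assuming a bounded density ratio. At the normal model with a Gaussian kernel, under (13), asymptotic normality holds for every $A>0$, but its accuracy changes at $A_c$. Beyond this threshold the leading error is caused by a single extreme observation, and the exponent of the rate tends to zero as $A$ grows. The results concern the consistent root, with the bandwidth and tuning parameters fixed. We have not treated data-driven choices of these quantities, or shown that this root is the global minimizer.
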